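# The Number of Linear Pieces in the Maximin Linear Programming Knapsack Problem With a Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

■ Abstract ■

We study the maximin linear programming knapsack problem with extended generalized upper bound (GUB) constraints, $n$ variables and a fixed number $r$ of budgets. We count the linear pieces of its optimal value as a function of the budget vector. If the GUB limits are bounded by a constant, the largest possible number is $\Theta(n^{\lfloor(3r-1)/2\rfloor})$. If the GUB constraints are redundant, it is $\Theta(n^{2r-1})$, and this order is reached with all budgets equal. If the limits are independent and uniform in $\{1,\dots,k\}$ with $k\le 2n$, the largest possible expected number is $\Theta(n^{\lfloor(3r-1)/2\rfloor}k^{\lfloor r/2\rfloor})$. The lower bounds are unconditional and apply to every method that lists the pieces. A numerical example is included.

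Keyword : Maximin Problem, LP Knapsack Problem, GUB Constraint, Parametric Programming, Lower Bound

# 1. Introduction

The subject of this paper is the following maximin linear programming (LP) knapsack problem with $r$ budgets :

$$(\mathrm P_r)\quad z^*(b)=\text{maximize } z=\min_{i\in M}\Big\{\sum_{j\in N_i}c_{ij}x_{ij}\Big\}\tag{1}$$

$$\text{subject to }\sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b,\tag{2}$$

$$\sum_{j\in N_i}x_{ij}\le k_i,\quad i\in M,\tag{3}$$

$$0\le x_{ij}\le 1,\quad j\in N_i,\ i\in M.\tag{4}$$

There are $m=|M|$ disjoint classes. Class $N_i$ has $n_i\ge1$ items, and $n=\sum n_i$. The benefits $c_{ij}$ and the limits $k_i$ are positive integers, the costs $a_{ij}$ are vectors of $r$ positive integers, and $b$ ranges over the positive vectors of $\mathbb R^r$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $r$.

Won [14] introduced $(\mathrm P_1)$ as a model for sharing public funds among departments, each of which may run a limited number of projects. His method is parametric. It raises the budget from zero, passes through at most $O(n^2)$ slopes, and takes $O(n^3)$ time. When projects draw on several funds or several fiscal years, the model becomes $(\mathrm P_r)$. Maximin allocation of several resources has long been studied; see Kaplan [6] and the survey by Luss [7].

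We ask how far the parametric method can be carried in this direction. The function $z^*$ is concave and piecewise linear. A *piece* is an affine function that agrees with $z^*$ on a nonempty open set. By concavity, distinct pieces have distinct gradients. Their number bounds from below the running time of any method that constructs $z^*$ explicitly.

For $r=1$, counting pieces is a form of the planar $k$-set problem. Cong et al. [3] use this connection for the maximum sum version, in which the minimum in (1) is replaced by a sum. Dey [4] proves an $O(nk^{1/3})$ bound for $k$-sets, a recent preprint [9] lowers the exponent $4/3$ for halving lines, and Tóth [12] gives a superlinear lower bound.

For general $r$, the maximum sum version without (3) is described by a zonotope in $\mathbb R^{r+1}$, and so has $O(n^r)$ pieces. Rörig et al. [10] show that a planar section of such a zonotope can have $\Theta(n^r)$ vertices. The maximin objective adds one row for each class. General results on Minkowski sums [1, 13] and on cubes cut by few halfspaces [8] have exponents that grow with the dimension or the number of rows, and hence here with $m$. We know of no earlier tight bound for $(\mathrm P_r)$ with $r\ge2$.

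Our results are expressed by the quantity

$$T(n,k)=n^{\lfloor(3r-1)/2\rfloor}\,k^{\lfloor r/2\rfloor}.$$

Over all data with at most $n$ items and any number of classes, we prove the following.

- If all $k_i$ are at most a fixed constant, the largest number of pieces is $\Theta(n^{\lfloor(3r-1)/2\rfloor})$.
- If $k_i\ge n_i$ for all $i$, it is $\Theta(n^{2r-1})$, even on the ray $b_1=\dots=b_r$.
- If the $k_i$ are independent and uniform in $\{1,\dots,k\}$ with $k\le2n$, the largest expected number is $\Theta(T(n,k))$.

Thus the exponent does not depend on $m$. Without (3), however, the maximin objective raises it from $r$ to $2r-1$. The quadratic count on which Won's algorithm rests fails with two budgets. With three budgets no $O(n^3)$ algorithm can list the pieces, even if every $k_i=1$. These bounds concern the whole function $z^*$. They are not lower bounds for solving $(\mathrm P_r)$ at one value of $b$ by other methods.

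Section 2 proves the upper bounds. Section 3 gives two constructions that match them, and section 4 illustrates the first construction numerically.

# 2. Upper Bounds on the Number of Pieces

In this section we allow positive real benefits and costs, and we put $c_{i0}=0$ and $a_{i0}=0$. We may assume that the benefits in each class are distinct, and that no $r+2$ of the points $(c_{ij},a_{ij})$, $j\in N_i\cup\{0\}$, lie on a hyperplane of $\mathbb R^{r+1}$.

To justify this, change each coefficient by a factor of at most $1+\eta$. Scaling $x$ shows that $z^*(b)$ changes by a factor of at most $(1+\eta)^2$. Now fix one interior point of each piece. As $\eta\to0$, the supergradients of the perturbed concave function at these points converge to the original gradients. A small perturbation therefore does not reduce the number of pieces, for any of the finitely many limit vectors under consideration.

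For $y=(\pi,\lambda,\mu)\in\mathbb R^r\times\mathbb R^m\times\mathbb R^m$, define

$$e_{ij}(y)=\pi\cdot a_{ij}+\mu_i-\lambda_ic_{ij},\qquad j\in N_i\cup\{0\}.$$

In particular $e_{i0}=\mu_i$. LP duality gives

$$z^*(b)=\min\Big\{\pi\cdot b+\sum_ik_i\mu_i+\sum_i\sum_{j\in N_i}\max\{0,-e_{ij}(y)\}\ :\ y\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{5}$$

Complementary slackness requires that budget $\ell$ be exhausted if $\pi_\ell>0$, and that

$$\begin{aligned}&x_{ij}=1\ \text{ if }e_{ij}<0,&&x_{ij}=0\ \text{ if }e_{ij}>0,\\&\textstyle\sum_jx_{ij}=k_i\ \text{ if }\mu_i>0,\qquad&&\textstyle\sum_jc_{ij}x_{ij}=z\ \text{ if }\lambda_i>0.\end{aligned}\tag{6}$$

Draw item $j$ of class $i$ as the plane point $(c_{ij},\pi\cdot a_{ij})$. Then $e_{ij}$ is its height above the line $c\mapsto\lambda_ic-\mu_i$. If $\pi\ne0$, this line contains at most $r+1$ items of the class.

By a *form* we mean one of the linear functions $e_{ij}$, $j\in N_i\cup\{0\}$, or $\pi_\ell$. Call $y$ a *vertex* if $y\ge0$, $\sum_\ell\pi_\ell=1$, and $y$ spans the common kernel of the forms that vanish at $y$. The set of vertices is finite and does not depend on the limits $k_i$.

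At most one piece is constant. To each other piece we attach a vertex as follows. Take $b$ in the interior of the piece. The minimum in (5) is attained at a corner of the subdivision of the dual feasible region by the hyperplanes $e_{ij}=0$. The resulting affine function of the budgets is at least $z^*$ everywhere and equals it at $b$. So it is the piece itself, and $\pi\ne0$.

Since $z^*(b)>0$, every class has an item with $x_{ij}>0$, and (6) gives $\lambda_ic_{ij}\ge\pi\cdot a_{ij}>0$. Hence no constraint $\lambda_i\ge0$ is tight, and rescaling the corner gives a vertex $y$. It satisfies (6) throughout the piece, and the gradient of the piece is $\pi/\sum_i\lambda_i$.

We next isolate a few classes that determine $\pi$. Fix $w\in\mathbb R^r$ such that $w\cdot\pi\ne w\cdot\pi'$ whenever two vertices have $\pi\ne\pi'$. For each vertex $y$, choose a basis among the forms vanishing at $y$ that includes every vanishing $\mu_i$. Any linear function vanishing at $y$ is a combination of this basis. In particular, for all $y'=(\pi',\lambda',\mu')$,

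$$w\cdot\pi'-(w\cdot\pi)\sum_\ell\pi'_\ell=\sum_{e\in F}\gamma_e\,e(y'),\tag{7}$$

where $F$ is a subset of the basis and all $\gamma_e\ne0$. Let $I$ be the set of classes that have a form in $F$. The *core* of $y$ is

$$C=\big(I,\ \pi,\ (\lambda_i,\mu_i)_{i\in I}\big).$$

For each core we fix one vertex having that core, and we use its identity (7). Let $D(C)$ be the set of items $(i,j)$, $j\ne0$, with $e_{ij}\in F$. Let $t(C)$ be the number of $i\in I$ with $\mu_i>0$. A *conflict* of $C$ is an item of a class in $I$ with $e_{ij}<0$. The core is *$k$-shallow* if it has at most $k$ conflicts in each class.

The following theorem combines Seidel's proof of the asymptotic upper bound theorem [11] with the sampling method of Clarkson and Shor [2]. The additional point is that the left side of (7) involves $\pi'$ only. This is what removes the dependence on $m$.

**Theorem 1.** Every core satisfies $|D(C)|\le3r-3$ and $|D(C)|-t(C)\le2r-2$. For $1\le k\le2n$ and $h=\lfloor3(r-1)/2\rfloor$,

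$$\sum_{C\ k\text{-shallow}}k^{-|D(C)|}=O\big((n/k)^h\big).\tag{8}$$

**Proof.** For $i\in I$, consider the part of the sum in (7) that belongs to class $i$. The variables $\lambda'_i$ and $\mu'_i$ occur nowhere else in (7), so they cancel within this part. We obtain $|I|$ independent linear functions of $\pi'$ alone, all vanishing at $\pi\ne0$. Hence $|I|\le r-1$.

The forms of $F$, together with the vanishing $\mu_i$ for $i\in I$, are independent. They involve $r+2|I|$ variables and have a common nonzero solution, so there are at most $r-1+2|I|$ of them. Therefore

$$|F|\le3r-3,\qquad |D(C)|+|I|-t(C)\le r-1+2|I|.$$

This proves the first two claims.

Split $F$ into $F^+$ and $F^-$ by the sign of $\gamma_e$. Every form of class $i$ contains $\mu'_i$ with coefficient 1, so the $\gamma_e$ of that class sum to zero. Thus *each of $F^+$ and $F^-$ contains a form of every class in $I$*.

Form a random set $R$ by taking each item independently with probability $q=1/(k+1)$. Say that a core *survives* if $R$ contains $D(C)$ and no conflict of $C$. Since $(1-q)^k\ge1/3$, a $k$-shallow core survives with probability at least $3^{1-r}q^{|D(C)|}$.

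Suppose that two surviving cores $C$ and $C'$, with vertices $y$ and $y'$, have the same $F^+$. Then they have the same $I$. The items of $D(C)$ lie in $R$, so they are not conflicts of $C'$. Hence every form in the set $F$ of $C$ is nonnegative at $y'$, and those in $F^+$ vanish there. Identity (7) for $C$ gives $w\cdot\pi'\le w\cdot\pi$.

By symmetry equality holds. So $\pi=\pi'$, and all forms in the set $F$ of $C$ vanish at $y'$. Each class in $I$ has two such forms with different benefits, and these determine $\lambda_i$ and $\mu_i$ from $\pi$. Thus $C=C'$. The same argument applies to $F^-$.

One of $F^+$ and $F^-$ has at most $h$ elements. A surviving core is therefore determined by a sign and at most $h$ forms. Each of these is a $\pi_\ell$, the form of an item in $R$, or the form $\mu_i$ of a class that meets $R$. For the last case, note that a class in $I$ has at least two forms in $F$. So at most $2(2|R|+r+1)^h$ cores survive. The expectation of this quantity is $O((1+nq)^h)=O((n/k)^h)$. Comparing with the survival probabilities gives (8). ■

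It remains to count the pieces that share a core.

**Theorem 2.** Let $r$ be fixed and $1\le k\le2n$. For any benefits and costs, the following hold.

(a) If the $k_i$ are independent and uniform in $\{1,\dots,k\}$, the expected number of pieces is $O(T(n,k))$.

(b) If all $k_i\le k$, the number of pieces is $O(k^r\,T(n,k))$.

(c) If all $k_i\ge n_i$, the number of pieces is $O(n^{2r-1})$.

**Proof.** Let all $k_i\le k$. Fix $\pi$ and consider the plane picture of class $i$. Call a line *admissible* in either of two cases:

- it passes through the origin and an item;
- it passes through two items, and the number $v$ of items strictly below it satisfies

$$v\le k_i\le v+r+1.\tag{9}$$

Let $A_i(\pi)$ be the number of admissible lines.

At most $n_i$ lines are of the first kind. A line through two items with at most $k$ items below it carries a lower hull edge of $R\cap N_i$ with probability at least $q^2/3$. That hull has at most $qn_i$ edges on average, so there are at most $3(k+1)n_i$ such lines. Under the distribution in (a), each satisfies (9) with probability at most $(r+2)/k$. Hence $A_i(\pi)$ is always $O(kn_i)$, and its expectation is $O(n_i)$.

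At a vertex, at least two forms of each class vanish. Otherwise the kernel would contain a nonzero vector supported on some $(\lambda_i,\mu_i)$. By (6), the vertex attached to a piece therefore has an admissible line in every class. Moreover its core is $k$-shallow, and (9) holds in every class with $\mu_i>0$.

Now consider the nonconstant pieces with a given core $C$. Choose an interior point of each so that the optimal values are distinct. Take two of them, with values $z<z'$, optimal solutions $x,x'$ and multipliers $\lambda,\lambda'$. By (6), the part of $x$ in class $i$ maximizes $\sum_j(\lambda_ic_{ij}-\pi\cdot a_{ij})x_{ij}$ subject to (3) and (4). The same holds for $x'$ with $\lambda'_i$. Adding the two optimality inequalities gives $(\lambda'_i-\lambda_i)(z'-z)\ge0$.

So every $\lambda_i$ is nondecreasing when these pieces are ordered by value. Consecutive pieces have different gradients, so some $\lambda_i$ with $i\notin I$ increases strictly. The core therefore belongs to at most $1+\sum_{i\notin I}A_i(\pi)$ pieces.

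For (a), the core can occur only if (9) holds in $t(C)$ specified classes of $I$. By theorem 1, this event has probability $O(k^{-t(C)})=O(k^{2r-2-|D(C)|})$. It is independent of the limits of the classes outside $I$. By (8), the expected number of pieces is

$$O\big(n\,k^{2r-2}(n/k)^h\big)=O(T(n,k)).$$

For (b), theorem 1 shows that there are $O(k^{3r-3}(n/k)^h)$ cores that are $k$-shallow. Each belongs to $O(kn)$ pieces.

For (c), apply (a) with $k=2n$. All $k_i\ge n_i$ with probability at least $1-\sum_in_i/(2n)=1/2$, and $T(n,2n)=O(n^{2r-1})$. ■

The expectation in (a) cannot in general be replaced by a maximum. For $r=1$ that would give a linear bound on planar $k$-sets, contrary to [12].

# 3. The Lower Bound Constructions

We first give a test for a piece. Let $y>0$ span the common kernel of the forms that vanish at it. Suppose that $x$ and $z$ satisfy (6), with $0<x_{ij}<1$ whenever $e_{ij}(y)=0$. Then *$z^*$ has a piece with gradient $\pi/\sum_i\lambda_i$*.

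To see this, put $b=\sum a_{ij}x_{ij}$. A change $\Delta$ of the fractional variables defines the vector

$$\Big(\sum_{i,j}a_{ij}\Delta_{ij},\ \big(-\sum_jc_{ij}\Delta_{ij}\big)_i,\ \big(\sum_j\Delta_{ij}\big)_i\Big).$$

Its inner product with any $y'$ is $\sum\Delta_{ij}e_{ij}(y')$, so these vectors fill the orthogonal complement of $y$. For $b'$ near $b$, a small $\Delta$ therefore changes the total cost to $b'$, keeps (3) tight, and changes every class benefit by $\pi\cdot(b'-b)/\sum_i\lambda_i$. The new solution is optimal by complementary slackness, which proves the test.

The first construction uses two kinds of items. The large items produce many price vectors $\pi$ through the sign patterns of polynomials, as in cyclic polytopes [5] and the tight examples for $(\le k)$-sets [2]. The small items then split each of these price vectors, independently in each class.

## Construction A

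Let $k\ge1$, $p\ge2k$ and $d=r-1$. Number the classes $0,1,\dots,d$. Let $\mathcal F$ be the $d$-dimensional affine space of polynomials $f(t)$ with leading term $(-t)^d$.

Step 1. Give each class $p$ *small* items $j=1,\dots,p$. Item $j$ has benefit $kp+j$ in class 0 and benefit $j$ in the other classes. Its *height* is $j^2$.

Step 2. For each *node* $t=0,1,\dots,rp-1$, put a *large* item in class $t\bmod r$. Its benefit is $G=k(kp+p)+1$. Its height under $f\in\mathcal F$ is $Hf(t)$.

Step 3. Take affinely independent $f^1,\dots,f^r\in\mathcal F$ with integer coefficients. In budget $\ell$, let an item of benefit $c$ have cost

$$(\text{its height under }f^\ell)-K+K'c.$$

The integer $H$, the polynomials $f^\ell$, and the integers $K$ and $K'$ are chosen in this order in the proof.

**Theorem 3.** For fixed $r$, construction A gives positive integer data with $2rp$ items such that $z^*$ has $\Omega(T(p,k))$ pieces for every choice of limits with $k/2\le k_i\le k$.

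**Proof.** *The roots.* Choose integers $0\le w_1\le\dots\le w_d\le w_{d+1}=p-1$ such that

$$u_s=w_{2s}-w_{2s-1}<k/(2r),\qquad s=1,\dots,\lceil d/2\rceil.$$

Put $v=\sum_su_s$, so that $v<k/2$. There are $\Omega(k^{\lceil d/2\rceil})$ choices of the $u_s$. For each, the other $\lfloor d/2\rfloor+1$ gaps of the sequence $0,w_1,\dots,w_{d+1}$ are arbitrary nonnegative integers with sum $p-1-v$. So the number of sequences is

$$\Omega\big(p^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}\big).\tag{10}$$

Let $\rho_i=rw_i+i$ and $f_\rho(t)=\prod_{i=1}^d(\rho_i-t)$. For $1\le i\le d$, the root $\rho_i$ is a node of class $i$. The nodes at which $f_\rho<0$ are those strictly between $\rho_{2s-1}$ and $\rho_{2s}$ for some $s$. Each such interval consists of $ru_s$ consecutive nodes. Hence every class has exactly $v$ nodes with $f_\rho<0$.

*The lines.* For each class $i$, choose $j_i\in\{1,\dots,p-k\}$. Draw the items as points (benefit, height). Let $L_i$ be the line through the small items $j_i$ and $j_i+k_i-v$ of class $i$. These exist and are distinct, since $1\le k_i-v\le k$. The small items lie on a parabola, so exactly two of them are on $L_i$ and exactly $k_i-v-1$ are strictly below it.

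There is a unique $f\in\mathcal F$ with

$$Hf(\rho_i)=L_i(G),\qquad i=1,\dots,d.\tag{11}$$

It tends to $f_\rho$ as $H\to\infty$. Only finitely many choices of the $k_i$, $w_i$ and $j_i$ exist. We can thus fix $H$ so that, for all of them, $|f-f_\rho|<1/2$ at every node and $H>2|L_i(G)|$ for $0\le i\le d$.

At a node that is not a root, $f_\rho$ is a nonzero integer. Under $f$, the large item of that node is therefore strictly below the line of its class if $f_\rho<0$, and strictly above it otherwise. So class $i$ has exactly $k_i-1$ items strictly below $L_i$. The items on $L_i$ are the two small ones and, if $i\ge1$, the large item $\rho_i$.

*The dual solution.* Choose $f^1,\dots,f^r$ so that their simplex has all the finitely many polynomials $f$ in its relative interior. Let $\pi>0$ be the barycentric coordinates of $f$. Write $L_i(c)=\alpha_ic-\beta_i$, and put $\mu_i=\beta_i+K$ and $\lambda_i=\alpha_i+K'$. Take $K$, and then $K'$, so large that all $\mu_i$, all $\lambda_i$ and all costs are positive, for every choice above. Then $e_{ij}(y)$ is the height of the item above $L_i$ under $f$.

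Suppose that $y'$ annihilates every form vanishing at $y$. After subtracting a multiple of $y$, we may assume that $\sum_\ell\pi'_\ell=0$. Then $\pi'\cdot a_{ij}=0$ for every small item, and the two small items on $L_i$ force $\lambda'_i=\mu'_i=0$. The large items on the lines now force the polynomial $\sum_\ell\pi'_\ell f^\ell$ to vanish at $\rho_1,\dots,\rho_d$. Its degree is less than $d$, so it is zero. By affine independence, $\pi'=0$. Thus $y$ spans the kernel.

*The primal solution.* Give value 1 to the items below the lines and value 0 to those above. In class 0, give value $1/2$ to the two items on $L_0$. The benefit of class 0 is then $z=vP_0+S$, where $P_0=G$ is the benefit of a large item and $S$ comes from small items of total value $k_0-v$. Hence $kp<S<G$.

In a class $i\ge1$, let $S_i$ be the total benefit of the small items below $L_i$. Then $S_i+j_i\le kp$, so $j_i<S-S_i<G$. Thus $S-S_i$ is a convex combination, with positive weights, of the benefits of the three items on $L_i$. Use these weights as their values. Every class now has benefit $z$ and meets (3) with equality. The test above gives a piece with gradient $\pi/\sum_i\lambda_i$.

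*The count.* This gradient determines $\pi$, hence $f$, and also $\sum_i\lambda_i$. The roots $\rho_i$ are the nodes at which $|f|<1/2$, and they determine $v$. For $i\ge1$,

$$L_i(G)=G^2-(G-j_i)(G-j_i-k_i+v)$$

is strictly increasing in $j_i$, so (11) determines $j_i$. Finally, $\sum_i\lambda_i$ determines $\lambda_0$ and hence $j_0$. All choices therefore give distinct pieces. Their number is (10) multiplied by $(p-k)^r$, which is $\Omega(T(p,k))$. ■

For $n\ge4r$, take $p=\lfloor n/(2r)\rfloor$. With $k=1$, theorem 3 shows that theorem 2(b) is tight for bounded limits. If $k\le p/2$, uniform limits all fall in $[k/2,k]$ with probability at least $2^{-r}$, so theorem 2(a) is tight. If $p/2<k\le2n$, use the construction with $\lfloor p/2\rfloor$ in place of $k$. The $r$ limits still fall in the required range with probability $\Omega(1)$, so theorem 2(a) is tight for all $k\le2n$.

Won's algorithm follows a single parameter. One might hope that raising all budgets together would meet far fewer pieces than $z^*$ has in total. The second construction rules this out when (3) is redundant.

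It is a chain of zigzags at decreasing scales. This idea is due to Rörig et al. [10], who spend one dimension on each link of the chain. Here the maximin objective enforces every second link, so $r$ budgets support a chain of length $2r-1$.

For $x\in[0,1]^p$, define

$$\operatorname{in}(x)=\frac1p\sum_jx_j,\qquad\operatorname{out}(x)=\sum_j(-1)^{j+1}x_j,\qquad g(x)=\sum_jjx_j.$$

Given $\operatorname{in}(x)=u\in[0,1]$, the unique minimizer $\varphi(u)$ of $g$ fills the coordinates in order. The zigzag $Z(u)=\operatorname{out}(\varphi(u))$ maps each interval $[j/p,(j+1)/p]$ linearly onto $[0,1]$. By induction, its $s$th iterate takes the value $j\bmod2$ at $j/p^s$.

## Construction B

Let $\delta$ and $\varepsilon$ be small positive rationals, chosen in this order in the proof. Put $z_0=(1-\delta)\lceil p/2\rceil/\delta$.

Step 1. Take a variable $x_0\in[0,1]$ and blocks $x^1,\dots,x^{2r-1}\in[0,1]^p$. Class 1 consists of $x_0$ and $x^1$. For $2\le i\le r$, class $i$ consists of $x^{2i-2}$ and $x^{2i-1}$. Set $k_i=n_i$.

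Step 2. Let the decision vector $\xi$ consist of these variables, with $x^s_j$ replaced by $1-x^s_j$ when $s$ is even and $j$ is odd. Define the class benefits

$$B_1=z_0x_0+\operatorname{in}(x^1),\qquad B_i=z_0+\frac{\operatorname{in}(x^{2i-1})-(1-\delta)\operatorname{out}(x^{2i-2})}{\delta}\quad(i\ge2).$$

In terms of $\xi$, each has positive coefficients on its class and no constant term.

Step 3. For $\ell<r$, write $\operatorname{in}(x^{2\ell})-\operatorname{out}(x^{2\ell-1})$ in terms of $\xi$ and multiply its constant term by $x_0$. Call the result $E_\ell$, and put $E_r=-\sum_{\ell<r}E_\ell$. Let $g_s$ be $g(x^s)$ in terms of $\xi$, with the constant term dropped.

Step 4. Let the consumption of budget $\ell$ be

$$\sum_iB_i+\varepsilon E_\ell-\varepsilon^2x_0+\sum_{s=1}^{2r-1}\varepsilon^{s+2}g_s.$$

For small $\varepsilon$, all costs are positive. Multiplying all benefits by one integer and all costs by another makes the data integral and does not change the number of pieces.

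**Theorem 4.** Construction B gives an instance with $n=(2r-1)p+1$ items and redundant GUB constraints for which $\beta\mapsto z^*(\beta,\dots,\beta)$ has at least $p^{2r-1}$ linear pieces.

**Proof.** For $u\in[0,1]$, put $u_1=u$ and

$$u_{s+1}=\begin{cases}Z(u_s),&s\text{ odd},\\(1-\delta)Z(u_s)+\delta u,&s\text{ even}.\end{cases}$$

All $u_s$ lie in $[0,1]$. Let $\omega(u)=Z(u_{2r-1})$. As $\delta\to0$, $\omega$ tends to the $(2r-1)$th iterate of $Z$. Fix $\delta$ so that $\omega(j/p^{2r-1})$ is below $1/2$ for even $j$ and above $1/2$ for odd $j$. Then $\omega$ has at least $p^{2r-1}$ intervals of linearity.

Let $\beta(z)$ be the least common budget that allows objective value $z$. It is the minimum of

$$\sum_iB_i+\varepsilon\tau-\varepsilon^2x_0+\sum_s\varepsilon^{s+2}g_s\tag{12}$$

over the pointed polyhedron

$$Q(z)=\{(\xi,\tau):0\le\xi\le1,\ B_i\ge z\text{ for all }i,\ \tau\ge E_\ell\text{ for all }\ell\}.$$

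Let $z=z_0+u$ with $u\in[0,1]$. We first minimize $(\sum_iB_i,\ \tau,\ -x_0,\ g_1,\dots,g_{2r-1})$ lexicographically. On $Q(z)$ we have $\sum_iB_i\ge rz$, $\tau\ge0$ and $x_0\le1$. All three hold with equality at the feasible point

$$\tau=0,\qquad x_0=1,\qquad x^s=\varphi(u_s)\ \text{ for all }s.\tag{13}$$

Conversely, the three equalities force $B_i=z$ and $E_\ell=0$ for all $i$ and $\ell$. Then $\operatorname{in}(x^1)=u_1$, and minimizing $g_1$ forces $x^1=\varphi(u_1)$. This fixes $\operatorname{in}(x^2)=u_2$, and so on. Thus (13) is the unique lexicographic minimizer, and in particular it is an extreme point of $Q(z)$.

The constraint matrix of $Q(z)$ depends on neither $z$ nor $\varepsilon$. So all edge directions of all these polyhedra belong to one finite set. Fix $\varepsilon$ so small that (12) increases strictly along each lexicographically increasing direction in this set. Then (13) is the unique minimizer of (12) for every $u\in[0,1]$.

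If $\beta(z)$ is affine on a subinterval of $[z_0,z_0+1]$, convex combinations of the minimizers at its ends are again minimizers. By uniqueness, (13) is affine there, and so is $\omega=\operatorname{out}(x^{2r-1})$. Hence $\beta(z)$ has at least $p^{2r-1}$ linear pieces on $[z_0,z_0+1]$.

Scaling a solution down shows that $\beta(z)$ is strictly increasing wherever it is finite. Its inverse is therefore $z^*(\beta,\dots,\beta)$, which has at least as many pieces. ■

This matches theorem 2(c).

# 4. Numerical Example

We illustrate the idea of construction A with $r=2$, $p=3$ and $k_0=k_1=1$. Here $v=0$ and $G=7$. Only one large item is ever used, so we keep that item alone and choose convenient costs for it.

| class $i$ | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
|---|---|---|---|---|---|---|---|
| item $j$ | 1 | 2 | 3 | 1 | 2 | 3 | large |
| benefit | 4 | 5 | 6 | 1 | 2 | 3 | 7 |
| cost in budget 1 | 1 | 4 | 9 | 1 | 4 | 9 | 9 |
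| cost in budget 2 | 1 | 4 | 9 | 1 | 4 | 9 | 39 |

The lines of class 0 are $3c-11$ and $5c-21$. Those of class 1 are $3c-2$ and $5c-6$, with values 19 and 29 at $c=7$. The large item lies on the first of these when $\pi=(2/3,1/3)$, and on the second when $\pi=(1/3,2/3)$. Each pair of lines gives a piece.

| $(j_0,j_1)$ | values in class 0 | values in class 1 | $b$ | $z^*(b)$ | piece |
|---|---|---|---|---|---|
| (1, 1) | (0.5, 0.5, 0) | (0.25, 0.2, 0, 0.55) | (8.5, 25) | 4.5 | $(2b_1+b_2+39)/18$ |
| (2, 1) | (0, 0.5, 0.5) | (0.1, 0.18, 0, 0.72) | (13.8, 35.4) | 5.5 | $(2b_1+b_2+69)/24$ |
| (1, 2) | (0.5, 0.5, 0) | (0, 0.1, 0.5, 0.4) | (11, 23) | 4.5 | $(b_1+2b_2+51)/24$ |
| (2, 2) | (0, 0.5, 0.5) | (0, 0.1, 0.25, 0.65) | (15, 34.5) | 5.5 | $(b_1+2b_2+81)/30$ |

Class 1 sets the direction of the gradient, and class 0 then varies its length. The two choices are independent, so their numbers multiply.

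# 5. Conclusions

For a fixed number $r$ of budgets, we have determined the order of the largest number of pieces of the optimal objective function of $(\mathrm P_r)$ in three cases. It is $n^{\lfloor(3r-1)/2\rfloor}$ for bounded GUB limits and $n^{2r-1}$ for redundant ones. It is $n^{\lfloor(3r-1)/2\rfloor}k^{\lfloor r/2\rfloor}$ in expectation for independent uniform limits up to $k\le2n$. In particular, any extension of Won's algorithm that raises all budgets together and visits every breakpoint needs $\Omega(n^{2r-1})$ iterations in the worst case.

Two questions are not settled here. For the worst choice of limits $k_i\le k$ with growing $k$, our bounds differ by a factor $k^r$, and closing this gap includes the planar $k$-set problem. For bounded limits and $r\ge3$, we do not know whether a single line of budget vectors can meet $\Omega(n^{\lfloor(3r-1)/2\rfloor})$ pieces.
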